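# A half-dimension threshold for characterizations of entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leinster characterized relative entropy, up to a constant factor, by symmetry, the chain rule, measurability in the second argument, and vanishing at every pair $(\mathbf p,\mathbf p)$. We find the sharp dimension threshold for the vanishing axiom. It is enough to impose it on any one $C^1$ submanifold of an open simplex having more than half the dimension of the simplex. On a random submanifold of at most half the dimension, even a real-analytic one, it is almost surely not enough. The same threshold governs the measurability hypothesis in Lee's characterization of Shannon entropy.

## 1 Introduction

The Shannon entropy and the relative entropy of finite probability distributions,
$$
H(\mathbf p)=\sum_{i\colon p_i>0}p_i\log\frac1{p_i},
\qquad
H(\mathbf p\,\|\,\mathbf r)=\sum_{i\colon p_i>0}p_i\log\frac{p_i}{r_i},
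$$
are symmetric and satisfy a chain rule. These properties relate the values at different distributions, but do not determine them. So a characterization theorem adds a hypothesis on the values themselves. For Shannon entropy, Lee [13] assumed measurability on the distributions with two outcomes, and Diderrich [5] assumed only boundedness on a set of such distributions of positive measure.

For relative entropy, Leinster [15] added two hypotheses on the unknown function $I$: measurability in the second argument, and the vanishing axiom $I(\mathbf p\,\|\,\mathbf p)=0$ for all $\mathbf p$. He observed that vanishing cannot be omitted. He also pointed out that Kannappan and Ng [11], who assume measurability in both arguments, need vanishing at only one distribution. This raises the question of how much vanishing his own theorem needs.

We answer it in terms of dimension. Let $\Delta_n$ be the simplex of distributions on $n\ge2$ elements, which has dimension $n-1$. A **model** in $\Delta_n$ is a nonempty $C^1$ submanifold of its interior. Symmetry and the chain rule are assumed everywhere throughout the paper. The answer is:

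> *Leinster's theorem remains true with vanishing assumed only on $V$, for every $d$-dimensional model $V$ in $\Delta_n$, if and only if $d>(n-1)/2$.*

The first main result is the lower bound, Theorem 2.1. Take countably many models, each of at most half the dimension of its simplex, and perturb them by independent random power series. Then almost surely, every function on their union that is zero on a certain countable set extends to a symmetric solution of the chain rule for entropy. Strictly below half the dimension, every function extends. The proof rests on an inequality for linear identities between entropies: the number of free parameters in an identity is at most half the total dimension of the distributions appearing in it.

The second main result, Theorem 3.1, is the matching upper bound. A symmetric solution of the chain rule that is measurable, or bounded, on one model of more than half the dimension is a multiple of Shannon entropy. No genericity is required. The model can be arbitrarily small, and for $n\ge4$ it can have measure zero in the simplex. Some smoothness is needed, since a compact set of full Hausdorff dimension can fail to suffice (Proposition 2.5).

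The third, Theorem 4.1, characterizes relative entropy. Besides weakening the vanishing axiom, it allows the measurability axiom to be replaced by measurability on any one submanifold of more than half the dimension in the interior of the space of pairs. Neither bound can be lowered (Theorem 4.2).

Sections 2, 3 and 4 treat these results in that order. The axiom of choice is used freely.

## 2 Irregular entropies

Write $\Delta_n^\circ$ for the set of $\mathbf p\in\Delta_n$ with all $p_i>0$, and put $Z_n=\{\mathbf v\in\mathbb R^n:\sum v_i=0\}$. For $\mathbf w\in\Delta_n$ and $\mathbf p^i\in\Delta_{k_i}$, let $\mathbf w\circ(\mathbf p^1,\dots,\mathbf p^n)$ be the concatenation of $w_1\mathbf p^1,\dots,w_n\mathbf p^n$. A **formal entropy** is a sequence of functions $(J\colon\Delta_n\to\mathbb R)_{n\ge1}$ with the following two properties.

**Symmetry.** Permuting the coordinates of $\mathbf p$ does not change $J(\mathbf p)$.

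**Chain rule.** $J\bigl(\mathbf w\circ(\mathbf p^1,\dots,\mathbf p^n)\bigr)=J(\mathbf w)+\sum_i w_iJ(\mathbf p^i)$.

For example, let $\ell\colon(0,\infty)\to\mathbb R$ be **logarithmic**, meaning that $\ell(xy)=\ell(x)+\ell(y)$. Then
$$
J(\mathbf p)=\sum_{i\colon p_i>0}p_i\,\ell(p_i) \tag{1}
$$
is a formal entropy. Call a distribution **algebraic** if all its coordinates are algebraic numbers.

Next we define random models. Take $n\ge2$, $d\ge0$, and a $C^1$ embedding $\mathbf f\colon[-1,1]^d\to\Delta_n^\circ$. Choose vectors $\xi_\alpha$, one for each multi-index $\alpha\in\mathbb Z_{\ge0}^d$, independently and uniformly from the unit ball of $Z_n$, and put
$$
\mathbf f^\xi(\theta)=\mathbf f(\theta)+\varepsilon\sum_\alpha\frac{\theta^\alpha}{\alpha!}\,\xi_\alpha .
$$
Here $\varepsilon>0$ is any constant small enough that $\mathbf f^\xi$ is an embedding into $\Delta_n^\circ$ for every $\xi$. We call $\mathbf f^\xi\bigl((-1,1)^d\bigr)$ a **random model** of dimension $d$. It is real-analytic if $\mathbf f$ is, for instance if $\mathbf f$ is affine.

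**Theorem 2.1.** *Let $(V_\nu)$ be a countable family of independent random models, where $V_\nu\subseteq\Delta_{n_\nu}$ has dimension $d_\nu\le(n_\nu-1)/2$. Put $X=\bigcup_\nu V_\nu$. Then almost surely there is a countable set $C\subseteq X$ such that:*

1. *every function $X\to\mathbb R$ that is zero on $C$ extends to a formal entropy that is zero at all algebraic distributions;*
2. *$C$ is disjoint from every $V_\nu$ with $d_\nu<(n_\nu-1)/2$.*

Write $\operatorname{trdeg}(\mathbf p^1,\dots,\mathbf p^m)$ for the transcendence degree over $\mathbb Q$ of the field generated by the coordinates of $\mathbf p^1,\dots,\mathbf p^m$. We will bound it from above for distributions satisfying an identity, and from below for distributions in $X$.

**Lemma 2.2.** *Let $\mathbf p^j\in\Delta_{n_j}^\circ$ and $0\ne c_j\in\mathbb R$ for $1\le j\le m$. Suppose that $\sum_jc_jJ(\mathbf p^j)=0$ for every formal entropy $J$ that is zero at all algebraic distributions. Then*
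$$
\operatorname{trdeg}(\mathbf p^1,\dots,\mathbf p^m)\le\frac12\sum_{j=1}^m(n_j-1).
$$

**Proof.** A derivation is an additive map $\partial\colon\mathbb R\to\mathbb R$ satisfying $\partial(xy)=x\,\partial y+y\,\partial x$. Derivations form a real vector space and are zero on algebraic numbers. Their values on an algebraically independent set can be prescribed arbitrarily ([12], Chapter 14). Following Daróczy and Maksa [4], associate with $\partial$ the symmetric function
$$
J_\partial(\mathbf p)=\sum_{i\colon p_i>0}\frac{(\partial p_i)^2}{p_i}.
$$
For $w,p>0$ we have
$$
\frac{(\partial(wp))^2}{wp}=p\,\frac{(\partial w)^2}{w}+2\,\partial w\,\partial p+w\,\frac{(\partial p)^2}{p}.
$$
When $p$ runs over the nonzero coordinates of a distribution, the middle terms sum to zero, because $\partial1=0$. So $J_\partial$ is a formal entropy, and it is zero at algebraic distributions.

On the vector space $Z=Z_{n_1}\oplus\dots\oplus Z_{n_m}$, define a quadratic form by
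$$
Q(\mathbf v^1,\dots,\mathbf v^m)=\sum_jc_j\sum_i\frac{(v^j_i)^2}{p^j_i}.
$$
It is a direct sum of definite forms, so it is nondegenerate. The vectors $(\partial\mathbf p^1,\dots,\partial\mathbf p^m)$, as $\partial$ varies, form a linear subspace $T$ of $Z$. Choosing a transcendence basis from among the coordinates shows that $\dim T\ge\operatorname{trdeg}(\mathbf p^1,\dots,\mathbf p^m)$.

The hypothesis, applied to $J_\partial$, says that $Q$ is zero on $T$. By polarization, $T$ is contained in its own $Q$-orthogonal complement. Hence $\dim T\le\frac12\dim Z$. $\square$

Let $\mathbf f_\nu^\xi$ be the parametrization of $V_\nu$. A **configuration** is a nonempty finite list of distinct pairs $(\nu_1,\theta_1),\dots,(\nu_m,\theta_m)$ with $\theta_j\in(-1,1)^{d_{\nu_j}}$. Its **points** and **codimension** are
$$
\mathbf p^j=\mathbf f^\xi_{\nu_j}(\theta_j),\qquad \kappa=\sum_{j=1}^m(n_{\nu_j}-1-d_{\nu_j}).
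$$

**Lemma 2.3.** *Almost surely, every configuration satisfies $\operatorname{trdeg}(\mathbf p^1,\dots,\mathbf p^m)\ge\kappa$, and equality holds for only countably many configurations.*

**Proof.** There are countably many choices of $m$ and $\nu_1,\dots,\nu_m$, so we may fix one. Put $N=\sum_j(n_{\nu_j}-1)$. The lists $\theta=(\theta_1,\dots,\theta_m)$ giving a configuration form an open set $\Theta\subseteq\mathbb R^{N-\kappa}$. Listing the points of the configuration, with the last coordinate of each omitted, defines a $C^1$ map $P_\xi\colon\Theta\to\mathbb R^N$.

The points of $\mathbb R^N$ of transcendence degree $e$ are covered by countably many $e$-dimensional submanifolds. Indeed, one can choose $e$ of the coordinates and require each other coordinate to be a simple root of a specified polynomial, whose coefficients are integer polynomials in the chosen $e$. Fix such a submanifold $S$, with $e\le\kappa$. It is enough to show that $P_\xi$ is almost surely transverse to $S$. For then $P_\xi^{-1}S$ is empty if $e<\kappa$, and is discrete, hence countable, if $e=\kappa$.

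The space of all coefficient families $\xi$ is compact and metrizable, and the set of pairs $(\theta,\xi)$ at which transversality fails is locally closed. So the set of bad $\xi$ is $\sigma$-compact, and we can apply Fubini's theorem to it. Fix all coefficients except those with $|\alpha|<m$ belonging to $V_{\nu_1},\dots,V_{\nu_m}$. Up to a null set, the remaining coefficients range over a finite product $\Xi$ of open balls.

Polynomials of degree less than $m$ can take arbitrary values at $m$ or fewer distinct points. Hence the map
$$
P\colon\Theta\times\Xi\to\mathbb R^N,\qquad(\theta,\xi)\mapsto P_\xi(\theta)
$$
is a submersion, and $P^{-1}S$ is a $C^1$ manifold of dimension $\dim\Xi+e-\kappa$. The map $P_\xi$ is transverse to $S$ exactly when $\xi$ is a regular value of the projection $P^{-1}S\to\Xi$. Almost every $\xi$ is a regular value by Sard's theorem, which holds for $C^1$ maps when the dimension of the source is at most that of the target. $\square$

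**Proof of Theorem 2.1.** Assume the conclusion of Lemma 2.3. Let $E$ be the real vector space generated by symbols $[\mathbf p]$, one for each finite distribution, subject to symmetry, the chain rule, and the relations $[\mathbf p]=0$ for algebraic $\mathbf p$. The linear functionals on $E$ are exactly the formal entropies that are zero at algebraic distributions.

Let $C$ be the set of elements of $X$ occurring in some relation
$$
c_1[\mathbf p^1]+\dots+c_m[\mathbf p^m]=0
$$
in $E$, with the $\mathbf p^j\in X$ distinct and all $c_j\neq0$. Given such a relation, choose for each $j$ any model $V_{\nu_j}$ containing $\mathbf p^j$. This gives a configuration. By Lemma 2.3, Lemma 2.2 and the hypothesis on dimensions,
$$
\kappa\le\operatorname{trdeg}(\mathbf p^1,\dots,\mathbf p^m)\le\frac12\sum_j(n_{\nu_j}-1)\le\kappa .
$$
So equality holds throughout. The first equality leaves only countably many possible configurations, so $C$ is countable. The last forces $d_{\nu_j}=(n_{\nu_j}-1)/2$ for every $j$, which proves part 2.

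A function on $X$ that is zero on $C$ respects every linear relation between the elements $[\mathbf p]$ with $\mathbf p\in X$. It therefore defines a linear functional on their span. Extending this functional to $E$ proves part 1. $\square$

**Corollary 2.4.** *In the situation of Theorem 2.1, there is almost surely a nonzero formal entropy that is zero on $X$ and at all algebraic distributions.*

**Proof.** Adjoin to the family an independent random model $\{\mathbf p^0\}$ of dimension $0$ in $\Delta_2$. Since $X\cap\Delta_2$ is countable, almost surely $\mathbf p^0\notin X$. By Fubini's theorem, for almost every choice of the original family there is a $\mathbf p^0\notin X$ for which the enlarged family satisfies the conclusion of Theorem 2.1. Then $\mathbf p^0\notin C$ by part 2, so the function equal to $1$ at $\mathbf p^0$ and $0$ on $X$ extends as required. $\square$

If the set is not required to be a manifold, it can be much larger.

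**Proposition 2.5.** *For each $n\ge2$, there are a compact set $K\subseteq\Delta_n^\circ$ of Hausdorff dimension $n-1$ and a nonzero formal entropy that is zero on $K$.*

**Proof.** Write $\|x\|$ for the distance from $x$ to $\mathbb Z$. For $k\ge1$, choose a continuous function $\psi_k\ge0$ of period $1$ and mean $1$, supported in $\{x:\|x\|\le1/k\}$. Starting from a continuous, compactly supported probability density $\rho_0$ on $\Delta_n^\circ$, we define probability densities
$$
\rho_k(\mathbf p)\ \propto\ \rho_{k-1}(\mathbf p)\prod_{i=1}^n\psi_k(N_k\log p_i),
$$
where the positive integers $N_k$ are chosen as follows.

For $0\ne\mathbf m\in\mathbb Z^n$, the function $\sum m_i\log p_i$ has at most one critical point on $\Delta_n^\circ$. So it pushes absolutely continuous measures forward to absolutely continuous measures. By the Riemann–Lebesgue lemma and trigonometric approximation, $\prod_i\psi_k(N\log p_i)\to1$ weak-$*$ in $L^\infty$ as $N\to\infty$. Hence as $N_k\to\infty$, the uniformly bounded densities $\rho_k\otimes\rho_k$ converge weak-$*$ to $\rho_{k-1}\otimes\rho_{k-1}$. For $0<s<n-1$ the kernel $|\mathbf p-\mathbf p'|^{-s}$ is integrable, so the $s$-energy
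$$
\iint|\mathbf p-\mathbf p'|^{-s}\rho_k(\mathbf p)\rho_k(\mathbf p')\,d\mathbf p\,d\mathbf p'
$$
converges to that of $\rho_{k-1}$.

Fix positive numbers $s_1<s_2<\cdots$ converging to $n-1$. Choose $N_k$ so large that passing from $\rho_{k-1}$ to $\rho_k$ increases the $s_j$-energy by less than $2^{-k}$ for each $j\le k$. Since $\log2$ is irrational, we can also arrange that $\|N_k\log2-\sqrt2\|<1/k$.

Let $K$ be the intersection of the nested supports of the $\rho_k$. A weak limit point of the measures $\rho_k\,d\mathbf p$ is a probability measure on $K$, and by lower semicontinuity all its $s_j$-energies are finite. So $K$ has Hausdorff dimension $n-1$ ([7], Section 4.3).

Finally, the group $G=\{x\in\mathbb R:\|N_kx\|\to0\}$ contains $\log p_i$ for all $\mathbf p\in K$ and all $i$. It contains no nonzero integer multiple of $\log2$. So there is a $\mathbb Q$-linear map $A\colon\mathbb R\to\mathbb R$ that is zero on $G$ and has $A(\log2)=1$. The formal entropy (1) with $\ell=A\circ\log$ is zero on $K$ and takes the value $-1$ at $(1/2,1/2)$. $\square$

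**Remarks 2.6.**

1. Lemma 2.2 is attained by the chain rule itself. A general instance has $k_1+\dots+k_n-1$ free parameters, and the simplices on each side of the equation have that total dimension.

2. The set $C$ cannot always be taken to be empty. A curve in $\Delta_3$ may cross a permuted copy of itself transversally, in such a way that symmetry forces equal values at two distinct points. Such a crossing survives small perturbations.

3. Several ingredients have precedents. The binary case of $J_\partial$ was introduced by Daróczy and Maksa [4] to show that nonnegativity does not characterize Shannon entropy; it is formally a Fisher information. The space $E$ is a variant of the one studied by Cathelineau [3]. The isotropy argument is analogous to the symplectic one of Neumann and Zagier [16] for gluing equations. Transversality was used to obtain transcendence properties of generic smooth functions by Le Gal [14]. The group $G$ is in the spirit of the subgroups of $\mathbb R$ constructed by Erdős and Volkmann [6].

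## 3 Shannon entropy

We treat measurability and boundedness together. Call a real function $f$ on a $C^1$ manifold **tame** if $|f|$ is bounded above by a Borel function with values in $[0,\infty]$ that is finite almost everywhere. Null sets are those of the manifold itself, as defined in charts. Bounded functions are tame, and so are Lebesgue measurable functions.

**Theorem 3.1.** *Let $V$ be a model in $\Delta_n$ of dimension $d>(n-1)/2$, and let $J$ be a formal entropy. The following are equivalent:*

1. *the restriction of $J$ to $V$ is tame;*
2. *$J=cH$ for some $c\in\mathbb R$.*

Only the implication from 1 to 2 needs proof. We use two classical results.

**Representation.** *Every formal entropy has the form (1) for some logarithmic function $\ell$.* See Aczél and Daróczy [1], or [8], Section 2.1. The proof is based on work of Jessen, Karpf and Thorup [10].

**Diderrich's theorem** [5]. *If $J$ is a formal entropy and $t\mapsto J(t,1-t)$ is bounded on a set of positive Lebesgue measure, then $J$ is a multiple of $H$.*

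Both are usually stated for the function $J(t,1-t)$, normalized by $J(1/2,1/2)=1$. The versions above follow, since this function determines $J$ and the normalization can be achieved by adding a multiple of $H$.

We also use some elementary facts. Tameness is preserved by sums and by multiplication by continuous functions. It is preserved by precomposition with a $C^1$ submersion, since preimages of null sets are null. By Fubini's theorem, a tame function on a box is tame on almost every slice. And a tame function is bounded on some set of positive measure.

Finally, we use the **rank theorem** in the following form. Given a $C^1$ map on a manifold, some nonempty open set has $C^1$ coordinates $(x,y)$, ranging over a box, in which the map depends only on $x$ and is an immersion as a function of $x$. (Work near a point of maximal rank.) If the target has smaller dimension than the source, there is at least one $y$-coordinate.

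Until the end of the proof, assume that $J$ is tame on $V$. Represent $J$ as in (1), and put $\varphi(x)=x\,\ell(|x|)$ for $x\ne0$. Then $\varphi$ is odd and
$$
\varphi(ax)=a\varphi(x)+x\varphi(a). \tag{2}
$$
It follows that for every distribution $\mathbf p$ of full support and every $\lambda>0$,
$$
\sum_i\varphi(\lambda p_i)+\varphi(-\lambda)=\lambda J(\mathbf p). \tag{3}
$$
For a vector $y$ with nonzero coordinates, write $\Phi(y)=\sum_i\varphi(y_i)$ and $\Sigma(y)=\sum_iy_i$.

The hypothesis on $d$ will give us one flow along which $\Phi$ changes tamely. Using (2), we will build from it such motions in every direction that preserves $\Sigma$.

**Lemma 3.2.** *There exist an integer $k\ge2$, a point $a\in\mathbb Z^k$ with all $a_i\ne0$ and $a_1+a_2\ne0$, a tame function $g$ near $a$, and a $C^1$ map $F(y,t)\in\mathbb R^k$ defined near $(a,0)\in\mathbb R^k\times\mathbb R$, such that:*

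1. *$F(y,0)=y$, and every coordinate of $v=\frac{\partial F}{\partial t}(a,0)$ is nonzero;*
2. *$\Sigma(F(y,t))=\Sigma(y)$;*
3. *$\Phi(F(y,t))-\Phi(y)=g(F(y,t))-g(y)$.*

**Proof.** The cone
$$
M=\{(\lambda p_1,\dots,\lambda p_n,-\lambda):\mathbf p\in V,\ \lambda>0\}\subseteq\mathbb R^{n+1}
$$
is a $C^1$ manifold of dimension $D=d+1$. On $M$, all coordinates are nonzero and their sum is zero. Let $g$ be the restriction of $\Phi$ to $M$. By (3), $g$ is tame and positively homogeneous of degree $1$.

After reordering the coordinates, some open part of $M$ is the graph of a $C^1$ map $z\colon U\to\mathbb R^{n+1-D}$, with $U\subseteq\mathbb R^D$ open. Regard $g$ as a function on $U$. The hypothesis on $d$ says that $n+1-D<D$. So by the rank theorem, after shrinking $U$, there is a chart in which $z$ is independent of one coordinate. Translation in that coordinate is a local $C^1$ flow $F$ on $U$ that preserves $z$ and has a continuous, nowhere zero velocity field.

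Shrink $U$ to a box on which each component of the velocity field is either nowhere zero or identically zero. Reorder so that the first $k$ components are the nonzero ones. Viewed on $M$, the flow fixes all coordinates except the first $k$. It therefore preserves the sum of the first $k$, and it follows that $k\ge2$.

Fix values of the other $D-k$ coordinates of $U$ for which $g$ is tame on the resulting slice, and identify that slice with an open box in $\mathbb R^k$. On the slice, $g(y)-\sum_{i\le k}\varphi(y_i)$ depends only on coordinates of $M$ that the flow fixes. So conditions 1–3 hold near every point of the slice.

Choose a rational point $a$ of the slice with $a_1+a_2\ne0$. Since $M$ is a cone and $g$ is homogeneous, we can dilate the whole construction to make $a$ integral. $\square$

A **move** is a germ at $(a,1,0)\in\mathbb R^k\times\mathbb R\times\mathbb R$ of a $C^1$ map $T(y,u,s)\in\mathbb R^k$ satisfying $T(y,u,0)=y$. Its **velocity** is $\frac{\partial T}{\partial s}(a,1,0)$. We say that $T$ has **cost** $m\in\mathbb Z$ if $\Sigma(T(y,u,s))=\Sigma(y)+ms$ and the function
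$$
R_T(y,u,s)=\Phi(T(y,u,s))-\Phi(y)-m\bigl(\varphi(u+s)-\varphi(u)\bigr)
$$
is tame near $(a,1,0)$.

Each move $T$ determines a germ of a diffeomorphism $\widetilde T(y,u,s)=(T(y,u,s),u,s)$, and composition of these germs makes the moves into a group. Velocities add under composition, because $\partial T/\partial y$ is the identity at $(a,1,0)$. Costs also add under composition and change sign under inversion, because with those costs,
$$
R_{TT'}=R_T\circ\widetilde{T'}+R_{T'},\qquad R_{T^{-1}}=-R_T\circ\widetilde T^{-1}.
$$
Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$.

**Lemma 3.3.** *For each $i\in\{1,\dots,k\}$, there is a move $G_i$ with velocity $a_ie_i$ and cost $a_i$.*

**Proof.** Since $v_i\ne0$, the implicit function theorem lets us *slide* a point near $a$ along $F$ until its $i$th coordinate takes a prescribed value near $a_i$. The result is a $C^1$ function of the point and the value, and the point does not move if it already has that value. Starting from $y$, define in turn:

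- $y^1$, by replacing the $i$th coordinate of $y$ with $a_i(u+s)$;
- $y^2$, by sliding $y^1$ until its $i$th coordinate is $a_iu$;
- $y^3$, by replacing the $i$th coordinate of $y^2$ with $y_i$;
- $y^4$, by sliding $y^3$ until its $i$th coordinate is $y_i+a_is$.

Put $G_i(y,u,s)=y^4$. When $s=0$ we have $y^3=y^4=y$, so $G_i$ is a move. Also when $s=0$, both $y^1$ and $y^2$ are $y$ with its $i$th coordinate replaced by $a_iu$. Hence each of $y^1,\dots,y^4$, as a function of $(y,u,s)$, is a submersion near $(a,1,0)$.

A slide adds a multiple of $v$ to the $s$-derivative at $(a,1,0)$, and the multiple is determined by the $i$th coordinate. So the $s$-derivatives of $y^1,\dots,y^4$ there are
$$
a_ie_i,\qquad a_ie_i-\frac{a_i}{v_i}v,\qquad a_ie_i-\frac{a_i}{v_i}v,\qquad a_ie_i .
$$
This gives the velocity.

Slides preserve $\Sigma$, so $\Sigma(y^4)=\Sigma(y)+a_is$. By (2), the two replacements together change $\Phi$ by
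$$
\varphi(a_i(u+s))-\varphi(a_iu)=a_i\bigl(\varphi(u+s)-\varphi(u)\bigr)+s\varphi(a_i).
$$
Applying Lemma 3.2 to the two slides, we find that for $m=a_i$,
$$
R_{G_i}=s\varphi(a_i)+g(y^2)-g(y^1)+g(y^4)-g(y^3).
$$
This is tame, since the $y^j$ are submersions. $\square$

**Lemma 3.4.** *For some $b\ne0$, the function $x\mapsto\varphi(x)+\varphi(b-x)$ is tame on an open interval containing neither $0$ nor $b$.*

**Proof.** Because $a$ is integral, we can form the moves
$$
T_i=G_i^{\,a_1}G_1^{-a_i}\qquad(2\le i\le k).
$$
Each $T_i$ has cost $0$ and velocity $a_1a_i(e_i-e_1)$. Now give them separate parameters, defining
$$
Y^1=y,\qquad Y^i=T_i(Y^{i-1},u,s_i)\quad(2\le i\le k).
$$
Near $(a,1,0,\dots,0)$, each map $(y,u,s_2,\dots,s_k)\mapsto(Y^{i-1},u,s_i)$ is a submersion. So each difference $\Phi(Y^i)-\Phi(Y^{i-1})$ is tame, and hence so is $\Phi(Y^k)-\Phi(y)$.

The vector $h=Y^k-y$ lies in $Z_k$, and the velocities of $T_2,\dots,T_k$ form a basis of $Z_k$. By the inverse function theorem, we can use $(y,u,h)$ as coordinates in place of $(y,u,s_2,\dots,s_k)$. Thus $\Phi(y+h)-\Phi(y)$ is tame near $(a,1,0)\in\mathbb R^k\times\mathbb R\times Z_k$.

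By Fubini's theorem, we can fix $(y,u)$ arbitrarily close to $(a,1)$, and a line in $Z_k$ parallel to $e_1-e_2$ and arbitrarily close to $0$, so that $\Phi(y+h)$ is tame on a segment of that line near $0$. Along the segment, $\Phi(y+h)$ is a constant plus $\varphi(x)+\varphi(b-x)$, where $x=y_1+h_1$ and $b$ is constant. The numbers $x$, $b-x$ and $b$ are close to $a_1$, $a_2$ and $a_1+a_2$, so they are nonzero. $\square$

**Proof of Theorem 3.1.** Let $x$ range over the interval in Lemma 3.4. The numbers $x$, $b-x$ and $-b$ have constant signs and sum to zero. Up to order and a common sign, they are therefore
$$
\lambda t,\qquad\lambda(1-t),\qquad-\lambda
$$
with $\lambda>0$ and $0<t<1$. Here $\lambda$ is continuous in $x$, and $t$ can be taken to be one of $x/b$, $b/x$ and $b/(b-x)$. In each case, $x\mapsto t$ is a diffeomorphism onto an interval. By (3),
$$
\varphi(x)+\varphi(b-x)+\varphi(-b)=\pm\lambda J(t,1-t).
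$$
Hence $J(t,1-t)$ is tame on an interval, and so is bounded on a set of positive measure. Diderrich's theorem gives $J=cH$. $\square$

**Remarks 3.5.**

1. The formal entropies of Corollary 2.4 and Proposition 2.5 are nonzero, but are zero at a point where $H>0$. So they are not multiples of $H$. Thus for every $n\ge2$, the inequality in Theorem 3.1 is optimal, and models cannot be replaced by compact sets of the same Hausdorff dimension.

2. Special models below the threshold can still suffice. For $\mathbf w$ of full support, the restriction of $J$ to the segment $(tw_1,(1-t)w_1,w_2,\dots,w_n)$ is $J(\mathbf w)+w_1J(t,1-t)$, so Diderrich's theorem applies directly. This also deals with open subsets of a simplex. A general model contains no such segment, and Lemmas 3.2–3.4 supply the reduction to two outcomes. We do not know whether every semialgebraic model of positive dimension suffices.

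3. The cone $M$ has dimension $D=d+1$ and carries $n+1$ coordinate functions. The condition $d<(n-1)/2$, under which Theorem 2.1 extends all functions, reads $n+1\ge2D+1$. This is the number of terms in Kolmogorov's superposition theorem. Ismailov [9] surveys that subject and characterizes, by the absence of finite linear relations, the sets on which all functions are linear superpositions. The last step in the proof of Theorem 2.1 uses the same duality.

## 4 Relative entropy

Let $A_n$ be the set of pairs $(\mathbf p,\mathbf r)\in\Delta_n\times\Delta_n$ with $\mathbf p$ absolutely continuous with respect to $\mathbf r$. It has dimension $2(n-1)$. For $n\ge2$, a **model** in $A_n$ is a nonempty $C^1$ submanifold of $\Delta_n^\circ\times\Delta_n^\circ$. A **formal relative entropy** is a sequence of functions $(I(-\|-)\colon A_n\to\mathbb R)_{n\ge1}$ with the following two properties.

**Symmetry.** Applying the same permutation to $\mathbf p$ and $\mathbf r$ does not change $I(\mathbf p\,\|\,\mathbf r)$.

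**Chain rule.** For $(\mathbf w,\widetilde{\mathbf w})\in A_n$ and $(\mathbf p^i,\widetilde{\mathbf p}^i)\in A_{k_i}$,
$$
I\bigl(\mathbf w\circ(\mathbf p^1,\dots,\mathbf p^n)\,\big\|\,\widetilde{\mathbf w}\circ(\widetilde{\mathbf p}^1,\dots,\widetilde{\mathbf p}^n)\bigr)
=I(\mathbf w\,\|\,\widetilde{\mathbf w})+\sum_iw_iI(\mathbf p^i\,\|\,\widetilde{\mathbf p}^i).
$$

We say that $I$ **vanishes on** a set $X$ of distributions if $I(\mathbf p\,\|\,\mathbf p)=0$ for all $\mathbf p\in X$. Leinster's theorem ([15], Theorem 2.1) states that a formal relative entropy that vanishes on all distributions, and is Lebesgue measurable in its second argument, is a multiple of $H(-\|-)$.

**Theorem 4.1.** *Let $V$ be a model in $\Delta_n$ with $\dim V>(n-1)/2$, and let $W$ be a model in $A_m$ with $\dim W>m-1$. For a formal relative entropy $I$, the following are equivalent:*

1. *$I$ vanishes on $V$ and is measurable in its second argument;*
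2. *$I$ vanishes on $V$ and its restriction to $W$ is tame;*
3. *$I(-\|-)=cH(-\|-)$ for some $c\in\mathbb R$.*

**Proof.** Clearly 3 implies both 1 and 2. Conversely, suppose that $I$ vanishes on $V$. Then $J(\mathbf p)=I(\mathbf p\,\|\,\mathbf p)$ is a formal entropy that is zero on $V$. By Theorem 3.1 it is a multiple of $H$, and $H>0$ on $V$, so $J=0$. Thus $I$ vanishes on all distributions. Leinster's theorem now shows that 1 implies 3.

Now assume 2. We use the part of Leinster's proof that does not involve measurability, which he adapted from Baez and Fritz [2]. By Lemma 2.3 of [15], the function $\alpha\mapsto-I\bigl((1,0)\,\|\,(\alpha,1-\alpha)\bigr)$ on $(0,1]$ extends to a logarithmic function $\ell$. The calculation in the proof of Lemma 2.5 of [15] gives
$$
-\ell(\alpha)=I(\mathbf p\,\|\,\mathbf r)-\sum_ip_i\,\ell(\alpha p_i/r_i)
$$
for $\mathbf p$ of full support and small $\alpha>0$. Together with symmetry and Lemma 2.2 of [15], this yields
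$$
I(\mathbf p\,\|\,\mathbf r)=\sum_{i\colon p_i>0}p_i\,\ell(p_i/r_i) \tag{4}
$$
for all pairs. It remains to prove that the additive function $A=\ell\circ\exp$ is linear.

Define $\mathbf s\colon W\to\mathbb R^m$ by $s_i=\log(p_i/r_i)$. On $W$ we have $I=\mathbf p\cdot A(\mathbf s)$, with $A$ applied coordinatewise. Put $e=\dim W\ge m$. By the rank theorem, some open part of $W$ has coordinates $(x,y)$, ranging over a box in $\mathbb R^k\times\mathbb R^{e-k}$, in which $\mathbf s=\mathbf s(x)$ is an immersion. Since $(\mathbf p,\mathbf s)$ determines $(\mathbf p,\mathbf r)$ smoothly, each map $y\mapsto\mathbf p(x,y)$ is an immersion into $\Delta_m$. In particular, $e-k\le m-1$, so $k\ge1$.

Fix $x^0$. The vectors $\mathbf p(x^0,y)$ have affine span of dimension at least $e-k$, and their coordinates sum to $1$. So their linear span has dimension at least $e-k+1$. This remains true if $y$ is confined to the dense set of values for which $I$ is tame in $x$. Choose $y^0,\dots,y^{e-k}$ in that set so that the vectors $\mathbf p(x^0,y^j)$ are linearly independent. Complete them to a basis of $\mathbb R^m$ using standard basis vectors, indexed by a set $B$. Then
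$$
|B|=m-(e-k+1)<k .
$$
For $x$ near $x^0$, the vectors $\mathbf p(x,y^j)$ and these standard basis vectors still form a basis.

Apply the rank theorem to $(s_i(x))_{i\in B}$ on this neighbourhood. On a smaller open set, we obtain coordinates in which all $s_i$ with $i\in B$ are independent of one coordinate. By Fubini's theorem, there is a segment in that coordinate direction along which every function $\mathbf p(x,y^j)\cdot A(\mathbf s(x))$ is tame. Along the same segment, $A(s_i(x))$ is constant for $i\in B$.

Thus the inner products of $A(\mathbf s(x))$ with a continuously varying basis are tame, and so every coordinate $A(s_i(x))$ is tame along the segment. As $\mathbf s$ is an immersion, some $s_i$ has nonzero derivative on part of the segment. Hence $A$ is tame on an interval, and so is bounded on a set of positive measure. An additive function with this property is linear, by Ostrowski's theorem ([12], Chapter 9). $\square$

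Our final theorem shows that both dimension bounds are optimal.

**Theorem 4.2.**

1. *Let $X$ be a union of countably many independent random models, each of at most half the dimension of its simplex. Almost surely, there is a formal relative entropy $I$ that is continuous in its second argument and agrees with $H(\mathbf p\,\|\,\mathbf r)$ whenever $\mathbf p$ is algebraic or belongs to $X$, but is not a multiple of $H(-\|-)$. In particular, $I$ vanishes on $X$.*

2. *If each of these models has strictly less than half the dimension of its simplex, then almost surely every function on $X$ is of the form $\mathbf p\mapsto I(\mathbf p\,\|\,\mathbf p)$ for some formal relative entropy $I$ that is continuous in its second argument.*

3. *For $m\ge2$ and $0\le e\le m-1$, there are an $e$-dimensional real-analytic model $W$ in $A_m$ and a formal relative entropy that vanishes on all distributions and is zero on $W$, but is not a multiple of $H(-\|-)$.*

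**Proof.** For any formal entropy $J$, the function
$$
I(\mathbf p\,\|\,\mathbf r)=H(\mathbf p\,\|\,\mathbf r)+J(\mathbf p)
$$
is a formal relative entropy, is continuous in $\mathbf r$, and satisfies $I(\mathbf p\,\|\,\mathbf p)=J(\mathbf p)$. If $J\ne0$, then $I$ is not a multiple of $H(-\|-)$. So part 1 follows from Corollary 2.4. Part 2 follows from Theorem 2.1, in which $C$ is now empty.

For part 3, take $W$ inside the diagonal $\{(\mathbf p,\mathbf p):\mathbf p\in\Delta_m^\circ\}$, and define $I$ by (4) with $\ell$ a discontinuous logarithmic function. Then $I$ is zero on every diagonal pair, but $I\bigl((1,0)\,\|\,(\alpha,1-\alpha)\bigr)=-\ell(\alpha)$ is not a multiple of $\log\alpha$. $\square$

**Remarks 4.3.**

1. Remark 2.7 of [15] compares two sets of hypotheses: measurability in one argument with vanishing everywhere, and measurability in both arguments with vanishing at $(1/2,1/2)$, as in Kannappan and Ng [11]. The representation (1) already shows that one cannot keep just the weaker hypothesis from each. Theorems 4.1 and 4.2 say how much vanishing compensates for the loss of measurability in the first argument. Any one model of more than half the dimension does. All the algebraic distributions, together with a countable family of random analytic models of at most half the dimension, almost surely do not, even if the family is dense in every simplex.

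2. The threshold has no counterpart for the $q$-logarithmic entropies and relative entropies with $q\ne1$. Theorems 3.1 and 4.1 of [15] characterize those without any hypothesis of vanishing or regularity.
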